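# A Short Proof of Generalization for a One-Layer Mamba: Reducing the Training Dynamics to Two Scalars

Claude

*Autonomous unpublished manuscript*

## Abstract

Shandirasegaran et al. (2026) state that gradient descent (GD) trains a one-layer Mamba with a ReLU head to zero population hinge loss on majority-voting data. We give a short, self-contained proof in the setting of their argument, by showing that training follows a recursion in two scalars. Their statement is false if read literally, so we make the conventions of its proof explicit and give counterexamples. For the update they analyze, we obtain zero loss with their sample complexity, up to a logarithm that is unnecessary for uniformly distributed irrelevant patterns. We also need a factor $L^2$ fewer iterations than they state, where $L$ is the sequence length. For exact hinge-loss GD we obtain zero loss outside a small set of step sizes, and such an exception is unavoidable. The same reduction gives a qualitative form of their theorem on locality-structured data and corrects its iteration count.

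## 1 Introduction

Mamba (Gu & Dao, 2023) replaces attention by a recurrence whose gates depend on the input. Its output contains long products of gates, which makes training look difficult to analyze. Shandirasegaran et al. (2026), abbreviated SLZWZ below, study a one-layer Mamba followed by a two-layer perceptron. Their main result, Theorem 1, concerns sequences labeled by a majority vote between two patterns. Its proof is an induction over six gradient lemmas, which treat four classes of neurons and several feature directions separately. We know of no other proof. This leaves two questions:

- *How much of the training trajectory must a proof follow?*
- *Which hypotheses make the population loss exactly zero?*

**Contributions of this paper.** We follow only the response of the perceptron and the value of the gate on each pattern.

**First,** we prove the majority-voting theorem from a two-variable recursion. No lemma of SLZWZ is used.

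**Second,** we give the theorem a precise form. The printed statement is false, and we prove it under the conventions of the original proof (Section 4.2). That proof differentiates the hinge loss as if it never vanished. We cover both this update and exact hinge-loss GD.

**Third,** we apply the same reduction to locality-structured data. This secondary result has unspecified constants, so it does not recover the sample bound of SLZWZ for that model.

### 1.1 Related Work

**Theoretical Analysis of Mamba.** The model, the data and the target statements are those of SLZWZ. Jiang et al. (2025), Li et al. (2025) and Oh et al. (2025) analyze the training of Mamba for in-context learning. Honarpisheh et al. (2025) give capacity bounds for selective state space models.

**Feature Learning Framework.** The idea of following *lucky neurons*, which respond to a discriminative pattern at initialization, appears in Brutzkus & Globerson (2021), Zhang et al. (2023), Li et al. (2023) and SLZWZ. We use it as well. Boursier et al. (2022) exploit the decoupling of ReLU dynamics on orthogonal inputs, and Lemma B.3 is a noisy version of that decoupling. Our stability estimate combines the usual telescoping bound for gradient methods with a discrete Gronwall argument.

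## 2 Preliminaries

**Mamba.** Let $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$, let $w\in\mathbb R^d$ be the gating vector, and let $\sigma$ be the sigmoid. As in SLZWZ, the projections $W_B,W_C$ are fixed at the identity. The block outputs

$$y_l=\sum_{s\le l}p_{ls}\langle x_s,x_l\rangle x_s,\qquad p_{ls}=\sigma(w^\top x_s)\prod_{s<j\le l}\bigl(1-\sigma(w^\top x_j)\bigr).\tag{1}$$

Telescoping and differentiation give

$$\sum_{s\le l}p_{ls}\le1,\qquad \nabla_w\log p_{ls}=\bigl(1-\sigma(w^\top x_s)\bigr)x_s-\sum_{s<j\le l}\sigma(w^\top x_j)\,x_j.\tag{2}$$

## 3 Problem Formulation

Let $\phi$ be the ReLU, with $\phi'(0)=0$, and let $W\in\mathbb R^{m\times d}$ have rows $W_i$. The network is

$$F(X)=\frac1L\sum_{l=1}^L\psi(y_l),\qquad \psi(y)=\sum_{i=1}^m v_i\,\phi(W_iy).$$

**Model Training.** The $v_i$ are independent, uniform on $\{\pm1/\sqrt m\}$, and fixed. The entries of $W^0$ are independent $\mathcal N(0,c_0^2)$, and $w^0=0$. Write $\hat{\mathbb E}$ for the average over $N$ independent samples $(X,z)\sim\mathcal D$ with labels $z=\pm1$. Both parts of $\Psi=(W,w)$ are trained, with one of two updates:

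$$\begin{aligned}\text{untruncated GD:}\quad&\Psi^{t+1}=\Psi^t+\eta\,\hat{\mathbb E}[z\nabla F(X)],\\ \text{hinge GD:}\quad&\Psi^{t+1}=\Psi^t+\eta\,\hat{\mathbb E}[\mathbf 1\{zF(X)<1\}\,z\nabla F(X)].\end{aligned}$$

SLZWZ define the second update in their Section 3 and analyze the first in their Appendix D.

**Generalization.** The population risk is $f(\Psi)=\mathbb E_{\mathcal D}\max\{0,1-zF(X)\}$.

## 4 Theoretical Results

### 4.1 Key Takeaways

**(T1) The perceptron acts through one number per pattern.** On a clean sequence, $y_l$ is a positive multiple of $x_l$, and $\psi$ is positively homogeneous.

**(T2) All inputs have nearly the same margin.** This margin comes from a two-variable recursion and grows at least linearly. The risk vanishes once it clears $1$.

### 4.2 Data Model

Let $o_+,o_-,o_3,\dots,o_d$ be an orthonormal basis. Each token is $x_l=o_{k_l}+\xi_l$, where $\|\xi_l\|\le\tau$ and the noise is otherwise arbitrary. The patterns $o_k$ with $k\ge3$ are *fillers*. They are called *uniform* if they are drawn independently and uniformly, independently of the label.

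**Majority-Voting Data.** The first $n_r=\alpha_rL$ tokens have pattern $o_z$, and the next $n_c=\alpha_cL<n_r$ have pattern $o_{-z}$. The remaining patterns are fillers, with any joint law that does not depend on $z$. Put $\gamma=\alpha_r-\alpha_c\ge1/L$.

**Locality-Structured Data.** Two fixed positions at distance $\Delta_r$ carry $o_z$. Two other fixed positions at distance $\Delta_c>\Delta_r$ carry $o_{-z}$. The rest carry uniform fillers. Here put $\gamma=2^{-\Delta_r}-2^{-\Delta_c}$.

**Standing assumptions.** Fix $q>1$, $C_0\ge100$, $\theta\in(0,\frac12)$ and $\beta\in(0,1)$. Constants written $C$ depend only on these four numbers. We assume

$$m\ge d^2\log q,\qquad \tau\le C_0/d,\qquad d\le N\le d^{C_0},\qquad c_0=d^{-\theta}/\sqrt m,\qquad 0<\eta\le1.$$

As in SLZWZ, the training set is balanced: $|\hat{\mathbb E}z|\le C_0/\sqrt N$. Probabilities are conditional on the training labels.

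**Relation to the original statement.** The proof in SLZWZ uses four conventions that their theorem does not list.

1. The noise is called Gaussian but is bounded deterministically by $O(\tau)$ (their Appendix D).
2. The sample size is polynomial in $d$ (their step S1.1).
3. Majority-voting sequences have the block layout above (step S4 and Appendix D).
4. Terms of size $1/\mathrm{poly}(d)$ are negligible against the signal (step S1.2). We express this as $d\ge(2L/\eta)^C$.

Appendix E shows that the theorem fails if any of the first three is simply dropped. The original statement leaves $c_0$ and $\eta$ unspecified, and the ranges above are our choice.

### 4.3 Formal Theoretical Results

#### 4.3.1 Majority-Voting Data

Define

$$g(u)=\frac1L\sum_{j=n_c+1}^{n_r}\bigl[1-(1-\sigma(u))^j\bigr],\qquad \Phi(H,u)=\Bigl(H+\frac\eta8g(u),\ u+\frac\eta2Hg'(u)\Bigr).\tag{3}$$

Let $(H_t,u_t)=\Phi^t(0,0)$ and $\mu_t=H_tg(u_t)$. These approximate the response, the gate logit and the margin at step $t$. Put $\kappa=\beta\eta\gamma^2/800$, and call $\eta$ *exceptional* if $|\mu_t-1|<\kappa$ for some $t$.

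**Lemma 4.1 (The Reduced Dynamics).**

1. The sequence $u_t$ is nondecreasing, and $\mu_{t+1}-\mu_t\ge\eta\gamma^2/32$.
2. For $t\ge1$, the Jacobian $D\Phi(H_t,u_t)$ has $\ell_\infty$ operator norm at most $1+4/t$.
3. Exceptional step sizes occupy at most a fraction $\beta$ of any interval $[\eta_0/2,\eta_0]\subset(0,1]$.

**Theorem 1 (Generalization for Majority-Voting Data).** *Let $d\ge(2L/\eta)^C$. Put $\Lambda=1$ for uniform fillers and $\Lambda=\log N$ otherwise. Suppose that*

$$N\ge\frac{CL^2d\,\Lambda}{\eta^2(\alpha_r-\alpha_c)^2},\qquad \frac{64}{\eta(\alpha_r-\alpha_c)^2}\le T\le\frac{C_0L^2}{\eta(\alpha_r-\alpha_c)^2}.\tag{4}$$

*Then the following hold with probability at least $1-N^{-d}$.*

*(a) Untruncated GD satisfies $f(\Psi^T)=0$.*

*(b) If $\eta$ is not exceptional, hinge GD stops moving before step $T$ and satisfies $f(\Psi^T)=0$. For nonuniform fillers, this part also assumes $N\ge Cd\log N/(\eta^2\gamma^8)$, which follows from (4) when $\gamma\ge L^{-1/3}$.*

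**Remark 1.** Part (a) is Theorem 1 of SLZWZ for the update and setting of their proof. The range of $T$ covers both the order they state and the smaller order in their step S4.1. The factor $\log N$ is present in their sampling condition (step S4.2) and is dropped when they solve for $N$.

#### 4.3.2 Locality-Structured Data

**Theorem 2 (Generalization for Locality-Structured Data).** *There is an absolute constant $c>0$ with the following property. Let $\eta\le c$ and $T=\lceil64L^2/(\eta\gamma^2)\rceil$. There is a number $K$, independent of $d,m,N$, such that for $d\ge K$, with probability at least $1-N^{-\min\{d,N/K\}}$:*

*(a) Untruncated GD satisfies $f(\Psi^T)=0$. So does hinge GD, unless $\eta$ lies in a fixed countable set.*

*(b) Both updates have $f(\Psi^t)\ge1/2$ for all $t\le cL^2/(\eta\gamma^2)$.*

**Remark 2.** SLZWZ state $T=\Theta(L^2/(\eta\gamma))$. This agrees with Theorem 2 when $\Delta_r$ is bounded. By (b), it is too small in general.

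### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** SLZWZ bound the gate gradient term by term, according to label, neuron class and token position. We obtain it in one step from Euler's identity for $\psi$. A single comparison then handles all neurons, all directions and both data models. We neither use nor claim their linear growth rate for the gate.

**Technical Challenges.** Noise can flip a ReLU, but few neurons ever come close enough to zero for this to matter. Errors could also grow exponentially with $T$, but the concavity of $g$ keeps their growth polynomial.

## 5 Conclusion

The majority-voting guarantee follows from homogeneity of the head and stability of a two-variable recursion. Like the original argument, ours needs a fixed token layout and a large dimension. We leave open which other layouts admit a guarantee, and the sharp sample complexity for locality-structured data.

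## A Notations and Standard Tools

Let $\bar p_{ls}$ be the weight in (1) computed on the noiseless sequence. For a pattern $k$, define its *mass* $M_k$ and *response* $h_k$ by

$$\lambda_l=\sum_{s\le l:\,k_s=k_l}\bar p_{ls},\qquad M_k(X,w)=\frac1L\sum_{l:\,k_l=k}\lambda_l,\qquad h_k=\psi(o_k).$$

By (2), $0<\lambda_l\le1$ and $\sum_kM_k\le1$. Unless stated otherwise, iterates are those of untruncated GD, with $t\le T$. Put

$$B_k^t=\eta\sum_{t'<t}\hat{\mathbb E}\bigl[zM_k(X,w^{t'})\bigr],\qquad \zeta=\max_{k\ge3}\,\sup_w\bigl|\hat{\mathbb E}[zM_k(X,w)]\bigr|.$$

We rescale neurons as $a_i=\sqrt m\,W_i^\top$, with coordinates $a_{ik}=\langle a_i,o_k\rangle$ and signs $\omega_i=\sqrt m\,v_i$. Thus $a_{ik}^0\sim\mathcal N(0,\nu^2)$ with $\nu=d^{-\theta}$. The parameter $\epsilon=d^{-\min\{\theta,(1-2\theta)/8\}}$ satisfies

$$\nu\le\epsilon,\qquad d^{-1/2}\le\epsilon^4\nu.\tag{5}$$

We write $O^*(x)$ for a quantity of norm at most $(2LT)^Cx$. The lower bounds on $d$ in the theorems are chosen last. They make each $O^*(\epsilon)$ term below smaller than any required fixed power of $1/(2LT)$.

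We use three published inequalities.

- An average of $n$ independent variables in $[-1,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-nx^2/2}$ (Hoeffding, 1963).
- The empirical distribution function of $n$ i.i.d. real variables is at uniform distance more than $x$ from the true one with probability at most $2e^{-2nx^2}$ (Massart, 1990).
- An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson & Szarek, 2001).

## B Majority-Voting Data

### B.1 Useful Lemmas

The first three lemmas hold for any arrangement of patterns. All lemmas are proved in Appendix D.

**Lemma B.1 (Initialization).** With probability at least $1-\frac12N^{-d}$, we have $\|W^0\|_{\rm op}\le3\nu$ and, for every $k$:

1. each interval $I$ contains $a_{ik}^0$ for at most a fraction $|I|/\nu+2\epsilon$ of the neurons;
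2. for each sign $\omega$, the fraction of neurons with $\omega_i=\omega$ and $a_{ik}^0>0$ is within $\epsilon$ of $1/4$.

We work on this event from now on.

**Lemma B.2 (Removing the Noise).** At each iterate, $\|W\|_{\rm op}=O^*(1)$. For every sequence with noise at most $\tau$,

$$y_l=\lambda_lo_{k_l}+O^*(\tau),\qquad F=\sum_kh_kM_k+O^*(\tau),\qquad \nabla_wF=\sum_kh_k\nabla_wM_k+O^*(\tau).$$

**Lemma B.3 (Removing the Neurons).** For every $k$, $|h_k^t|\le|B_k^t|+O^*(\epsilon)$. If $B_k^0,\dots,B_k^t$ are all nonnegative or all nonpositive, then $h_k^t=B_k^t/4+O^*(\epsilon)$.

**Lemma B.4 (Fillers).**

1. For majority-voting data, $\zeta\le C\sqrt{d\log N/N}$ with probability at least $1-\frac12N^{-d}$.
2. Let the fillers be uniform and $d^{-1/2}\le\rho\le1$. With probability at least $1-d^{1-\rho N/3}$, each filler pattern occupies at most $\rho NL$ training tokens. In that case $\zeta\le\rho$.

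### B.2 Proof of Convergence

*Proof of Theorem 1.*

**(S1) One step of training.** Write $u_\pm=\langle w,o_\pm\rangle$ and

$$\Gamma_n(u)=\frac1L\sum_{j=1}^n\bigl[1-(1-\sigma(u))^j\bigr],$$

so that $g=\Gamma_{n_r}-\Gamma_{n_c}$. Summing a geometric series gives $M_z=\Gamma_{n_r}(u_z)$ and $M_{-z}=\Gamma_{n_c}(u_{-z})$. The filler masses do not depend on $u_\pm$, because the fillers come last. Since the labels are balanced,

$$\hat{\mathbb E}[zM_\pm]=\pm\tfrac12g(u_\pm)+O^*(\epsilon),\qquad \hat{\mathbb E}[z\,\partial_{u_\pm}M_\pm]=\pm\tfrac12g'(u_\pm)+O^*(\epsilon).$$

Fix a sign and put $P_t=(\pm B_\pm^t/4,\ u_\pm^t)$. As long as the first coordinate has stayed nonnegative, Lemmas B.2 and B.3 give

$$\|P_{t+1}-\Phi(P_t)\|_\infty\le\delta,$$

where $\delta=O^*(\epsilon)$ does not depend on $t$.

**(S2) All steps.** Let $e_t=\|P_t-(H_t,u_t)\|_\infty$, so that $e_0=0$ and $e_1\le\delta$. The second derivatives of $\Phi$ are $O^*(1)$ on the strip $|H|\le T$, which contains both sequences. Taylor's formula and Lemma 4.1(2) give, for some $K_1=O^*(1)$,

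$$e_{t+1}\le(1+4/t)e_t+K_1e_t^2+\delta.$$

Our choice of $d$ ensures that $4K_1\delta T^{10}\le1$ and $2\delta T^5<1/T$. Since $(1+4/t)t^5+1\le(t+1)^5$, induction gives $e_t\le2\delta t^5$. The sign condition in (S1) persists during this induction, because $H_t\ge\eta\gamma/16\ge1/T>e_t$ for $t\ge1$.

Therefore $h_\pm^t=\pm H_t+O^*(\epsilon)$ and $u_\pm^t=u_t+O^*(\epsilon)$. For fillers, Lemma B.3 gives $|h_k^t|\le\eta t\zeta+O^*(\epsilon)$. By Lemma B.2, every $(X,z)$ in the data model satisfies

$$|zF^t(X)-\mu_t|\le\eta t\zeta+O^*(\epsilon)\qquad(t\le T).\tag{6}$$

**(S3) Sample complexity.** We need $\zeta\le\gamma^2/128$ for (a) and $\zeta\le\kappa\gamma^2/128$ for (b). For general fillers, these follow from Lemma B.4(1), the respective hypotheses on $N$, and $L\gamma\ge1$.

For uniform fillers, apply Lemma B.4(2) with $\rho=\kappa\gamma^2/128$, which exceeds $d^{-1/2}$ by our choice of $d$. By (4) and $L\gamma\ge1$ we have $\rho N\ge6C_0d$. The failure probability is thus at most $d^{1-2C_0d}\le\frac12N^{-d}$. Together with Lemma B.1, the total failure probability is at most $N^{-d}$ in both cases.

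**(S4) Generalization.** For (a), Lemma 4.1(1) and (6) give

$$zF^T(X)\ge\eta T\gamma^2\Bigl(\frac1{32}-\frac1{128}\Bigr)-O^*(\epsilon)\ge\frac32-O^*(\epsilon)>1$$

for every $(X,z)$. Hence $f(\Psi^T)=0$.

For (b), let $t^*$ be the first time at which $\mu_t>1$. Then $t^*\le33/(\eta\gamma^2)$. For $t\le t^*$, the right side of (6) is at most $33\kappa/128+O^*(\epsilon)<\kappa$. Since $\eta$ is not exceptional, all margins are below $1$ before time $t^*$, and all are above $1$ at time $t^*$. Hinge GD therefore coincides with untruncated GD up to $t^*$. At that time its gradient and its population risk both vanish. ∎

## C Locality-Structured Data

*Proof of Theorem 2.* Work on the event of Lemma B.4(2), with a small $\rho$ to be chosen independently of $d,m,N$.

**(S1) Reduction.** By Lemma B.3, the filler responses are $O^*(\rho+\epsilon)$. The logit $\langle w,o_k\rangle$ of a filler affects the masses only in sequences containing that filler. These form at most a fraction $L\rho$ of the sample. By Lemma B.2, the filler logits are therefore $O^*(\rho+\epsilon)$ as well.

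With the filler logits set to zero, let $A(u,u')$ be the mass of a pattern placed on the near pair minus its mass when placed on the far pair. Here $u$ is its own logit and $u'$ is that of the opposite pattern. Put $H_\pm=\pm B_\pm/4$. While these remain nonnegative, Lemmas B.2 and B.3 show that one step is, up to $O^*(\rho+\epsilon)$,

$$\begin{aligned}H_\pm&\leftarrow H_\pm+\tfrac\eta8A(u_\pm,u_\mp),\\ u_\pm&\leftarrow u_\pm+\tfrac\eta2\bigl[H_\pm\partial_1A(u_\pm,u_\mp)+H_\mp\partial_2A(u_\mp,u_\pm)\bigr].\end{aligned}\tag{7}$$

The exact orbit of $0$ under (7) is symmetric in the two signs. It follows the map $\Phi$ of (3), now with

$$g(u)=A(u,u)=\frac{\sigma(u)}L\Bigl[2^{-\Delta_r}(2-2\sigma(u))^i-2^{-\Delta_c}(2-2\sigma(u))^j\Bigr].$$

Here $(i,j)$ is $(1,1)$, $(2,2)$ or $(1,3)$ when the pairs are separate, interleaved or nested, respectively.

**(S2) The reduced margin.** We have $g(0)=\gamma/(2L)$. Since $2^{-\Delta_r}\le2\gamma$, both $|g|$ and $|g''|$ are $O(\gamma/L)$. Hence $\eta|H_t|\sup|g''|=O(\eta)\le1$ for $t\le T$, if $c$ is small. By induction and Taylor's formula, $H_t\ge0$ and $g(u_{t+1})\ge g(u_t)$. Thus

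$$\frac{\eta t\gamma^2}{32L^2}\le\mu_t\le O\Bigl(\frac{\eta t\gamma^2}{L^2}\Bigr).\tag{8}$$

**(S3) Generalization.** The smooth map (7) and the horizon $T$ do not depend on $d,m,N$, and $H_t>0$ for $t\ge1$. For small $\rho$ and large $d$, the iterates therefore stay as close to the exact orbit as we wish, and the sign condition persists. All margins are then as close to $\mu_t$ as we wish. So (8) gives (a) and (b) for untruncated GD. It also gives (b) for hinge GD, since the updates agree while all margins are below $1$.

Each $\mu_t$ is real analytic in $\eta$ and vanishes at $\eta=0$. Outside a countable set of step sizes, no $\mu_t$ equals $1$, and the stopping argument of (S4) in Appendix B.2 gives (a) for hinge GD. Finally, $\frac12N^{-d}+d^{1-\rho N/3}\le N^{-\min\{d,N/K\}}$ for large $K$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 4.1

Write $j_0=n_c+1$, $\sigma=\sigma(u)$ and $b=1-\sigma$. Sums run over $j_0\le j\le n_r$. For $u\ge0$ we have $b\le1/2$, so

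$$\frac\gamma2\le g\le\gamma,\qquad g'=\frac\sigma L\sum_jjb^j>0,\qquad -g''=\frac\sigma L\sum_jjb^j(j\sigma-b)\ge0.$$

*Part 1.* It follows that $u_t$ and $g(u_t)$ are nondecreasing, that $g'(u_t)$ is nonincreasing, and that $\eta\gamma t/16\le H_t\le\eta\gamma t/8$. In particular, $\mu_{t+1}-\mu_t\ge\frac\eta8g(u_t)^2\ge\eta\gamma^2/32$.

*Part 2.* For $s<t$, concavity gives

$$g(u_{s+1})-g(u_s)\ge g'(u_{s+1})(u_{s+1}-u_s)\ge\tfrac\eta2H_s\,g'(u_t)^2.$$

The total increase of $g$ is at most $\gamma-g(0)\le\gamma2^{-j_0}$. Summing over $s<t$ gives $\eta^2t(t-1)g'(u_t)^2\le64\cdot2^{-j_0}$. For $t\ge2$ this implies

$$\eta t\,g'(u_t)\le8\cdot2^{-(j_0-1)/2}.\tag{9}$$

The bound also holds for $t=1$, because $u_1=0$ and $g'(0)\le\gamma j_02^{-j_0-1}$.

Next, $|g''|\le j_0g'$ for $u\ge0$. Indeed, with $Q_j=j(j-j_0)b^j$,

$$\frac L\sigma(-g''-j_0g')=\sum_j\bigl[Q_j-j(j+1)b^{j+1}\bigr]\le\sum_j(Q_j-Q_{j+1})\le0.$$

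Together with (9), this gives $\eta H_t|g''(u_t)|\le j_02^{-(j_0-1)/2}\le3/2$. Consequently

$$D\Phi(H_t,u_t)=\begin{pmatrix}1&\eta g'(u_t)/8\\ \eta g'(u_t)/2&1+\eta H_tg''(u_t)/2\end{pmatrix}$$

has nonnegative entries, and by (9) its row sums are at most $1+4/t$.

*Part 3.* Differentiate the recursion in $\eta$. Both $D\Phi$ and $\partial_\eta\Phi$ are entrywise nonnegative along the orbit, so $\partial_\eta u_t\ge0$. Hence $\mu_t/\eta=\frac18g(u_t)\sum_{s<t}g(u_s)$ is nondecreasing in $\eta$, which means $\partial_\eta\mu_t\ge\mu_t/\eta$.

Put $\kappa_0=\beta\eta_0\gamma^2/800$. The set of $\eta\in[\eta_0/2,\eta_0]$ with $|\mu_t-1|<\kappa_0$ is an interval on which $\partial_\eta\mu_t\ge1/(2\eta_0)$. Its length is thus at most $4\kappa_0\eta_0$. By Part 1, it is empty unless $1\le t\le96/(\eta_0\gamma^2)$. The total length is at most $384\kappa_0/\gamma^2\le\beta\eta_0/2$. ∎

### D.2 Proof of Lemma B.1

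Apply the Gaussian norm bound with $x=\sqrt m$, noting that $m\ge d$. Item 1 follows from Massart's inequality, since the density of $a_{ik}^0$ is at most $1/\nu$. Item 2 follows from Hoeffding's inequality. The total failure probability is at most $e^{-m/2}+6de^{-m\epsilon^2/2}$. This is below $\frac12N^{-d}$, because $m\epsilon^2\ge d^{7/4}\log q$ and $N\le d^{C_0}$. ∎

### D.3 Proof of Lemma B.2

Tokens have norm at most $2$, so $\|y_l\|\le8$. The neuron update is

$$a_i^{t+1}-a_i^t=\eta\,\omega_i\,\hat{\mathbb E}\Bigl[\frac zL\sum_l\phi'(\langle a_i^t,y_l\rangle)\,y_l\Bigr],\tag{10}$$

and has norm at most $8$. Hence $\|W\|_{\rm op}\le3+8T$. This also bounds the Lipschitz constant of $\psi$ and the norm of $\chi_l=\sum_iv_i\phi'(W_iy_l)W_i^\top$. By the chain rule,

$$\nabla_wF=\frac1L\sum_l\sum_{s\le l}\langle x_s,x_l\rangle\langle\chi_l,x_s\rangle\,\nabla_wp_{ls}.$$

By (2) this is $O^*(1)$, so $\|w\|=O^*(1)$ throughout training.

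Removing the noise therefore changes $p_{ls}$ and $\nabla_wp_{ls}$ by $O^*(\tau)$. Also, $\langle x_s,x_l\rangle x_s=\mathbf 1\{k_s=k_l\}\,o_{k_l}+O(\tau)$. This proves the formula for $y_l$, and homogeneity of $\psi$ gives the formula for $F$. It also shows that

$$\nabla_wF=\frac1L\sum_l\langle\chi_l,o_{k_l}\rangle\nabla_w\lambda_l+O^*(\tau).$$

Euler's identity $\langle\chi_l,y_l\rangle=\psi(y_l)$ now gives $\lambda_l(\langle\chi_l,o_{k_l}\rangle-h_{k_l})=O^*(\tau)$. By (2), $\|\nabla_w\lambda_l\|\le L\lambda_l$. We may thus replace $\langle\chi_l,o_{k_l}\rangle$ by $h_{k_l}$ at a cost of $O^*(\tau)$. ∎

### D.4 Proof of Lemma B.3

Fix $k$. Suppose a token of pattern $k$ has $\phi'(\langle a_i,y_l\rangle)\ne\phi'(a_{ik})$. Then $\lambda_l|a_{ik}|\le\|a_i\|\,\|y_l-\lambda_lo_k\|$. So for $a_{ik}^t\ne0$, Lemma B.2 and (10) give

$$a_{ik}^{t+1}-a_{ik}^t=\omega_i\,\phi'(a_{ik}^t)\,(B_k^{t+1}-B_k^t)+O^*\bigl(\tau\|a_i^t\|/|a_{ik}^t|\bigr).\tag{11}$$

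Let $\bar a_i^t$ solve (11) without the error term, starting from $a_{ik}^0$. It equals $a_{ik}^0+\omega_iB_k^t$ up to and including the first time this quantity is nonpositive, and is constant afterwards.

Put $r=\epsilon\nu$ and $R=\nu\sqrt d/\epsilon\ge1$. Call neuron $i$ *regular* if $\|a_i^0\|\le R$ and $|a_{ik}^0+\omega_iB_k^t|\ge2r$ for all $t\le T$.

A regular neuron satisfies $|a_{ik}^t-\bar a_i^t|\le r$ for all $t\le T$. Indeed, while this holds, the two numbers have the same sign and $|a_{ik}^t|\ge r$. By (5), the error in (11) is then $O^*(\tau R/r)=O^*(\epsilon r)$. The sum of $T$ such errors is at most $r$, which closes the induction.

We have $\frac1m\sum_i\|a_i^0\|^2\le9\nu^2d$, so at most a fraction $9\epsilon^2$ of the neurons have $\|a_i^0\|>R$. The second regularity condition can fail only if $a_{ik}^0$ lies in one of $2(T+1)$ intervals of length $4r$. Lemma B.1 holds for all intervals at once, so this affects at most a fraction $12(T+1)\epsilon$. Every neuron satisfies $|a_{ik}^t-\bar a_i^t|\le9T$. Therefore

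$$h_k^t=\frac1m\sum_i\omega_i\phi(\bar a_i^t)+O^*(\epsilon),\qquad \omega_i\phi(\bar a_i^t)=(\omega_ia_{ik}^0+B_k^t)\,\mathbf 1\{\bar a_i^t>0\}.$$

The first claim follows from $\frac1m\sum_i|a_{ik}^0|\le\|W^0o_k\|\le3\nu$.

For the second, let $\omega$ be the common sign of $B_k^0,\dots,B_k^t$. A neuron with $\omega_i=\omega$ has $\bar a_i^t>0$ exactly when $a_{ik}^0>0$. These neurons contribute $B_k^t/4+O^*(\epsilon)$ by Lemma B.1. A neuron with $\omega_i=-\omega$ has $\phi(\bar a_i^t)\le|a_{ik}^0|$, so these neurons contribute at most $3\nu$ in absolute value. ∎

### D.5 Proof of Lemma B.4

*Part 1.* For $k\ge3$ and fixed $w$, the law of $M_k$ does not depend on the label. Hence $\hat{\mathbb E}[zM_k]$ has mean at most $C_0/\sqrt N$ in absolute value.

As a function of $(\sigma(w^\top o_j))_j\in[0,1]^d$, the mass $M_k$ is $L^2$-Lipschitz in $\ell_\infty$. Take a grid of mesh $N^{-2}$, which has at most $N^{3d}$ points. Apply Hoeffding's inequality with $x=\sqrt{10d\log N/N}$ at each grid point and for each $k$. The total failure probability is at most $2dN^{-2d}\le\frac12N^{-d}$. Passing from the grid to the cube costs $L^2/N^2\le1/N$.

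*Part 2.* A given filler occurs at least $j=\lceil\rho NL\rceil$ times with probability at most

$$\binom{NL}{j}(d-2)^{-j}\le\Bigl(\frac e{\rho(d-2)}\Bigr)^j\le d^{-\rho N/3}.$$

Take a union bound over the fillers. Finally, $M_k$ is at most the fraction of tokens with pattern $k$, so $\zeta\le\rho$. ∎

## E Counterexamples to the Literal Statement

The proofs above do not use this appendix.

**Gaussian noise.** The function $F$ is continuous and $F(0)=0$, so the loss is positive near $X=0$. Nondegenerate Gaussian noise gives this neighborhood positive probability. Thus $f(\Psi)>0$ for every $\Psi$.

**Unbounded sample size.** With probability $2^{-m}$, all $v_i$ are positive, and every negative example has loss at least $1$. The confidence $1-N^{-d}$ is therefore impossible once $N^d>2^m$.

In the next two examples, one additional input receives probability $N^{-2}$ within the positive class. The training set misses it with probability at least $1-1/N$. All other inputs are noiseless.

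**Arbitrary layouts.** Take $(n_r,n_c,L)=(5n,4n,14n)$, the single filler $o_3$, and a nonexceptional $\eta\in[\frac12,1]$. Let $n\to\infty$, with the other parameters as in Theorem 1. Then $u_t\le T^2g'(0)=o(1)$. By Appendix B.2, either update ends with $u_\pm=o(1)$ and $h_\pm=\pm H+o(1)$ for some $H\ge1$. The unseen pattern $o_4$ has logit $0$ and response $o(1)$.

Let the additional input be $5n$ copies of the pair $(o_+,o_4)$, followed by $4n$ copies of $o_-$. It has the prescribed fractions $\alpha_r$ and $\alpha_c$. Each $o_+$ token has $\lambda_l\le2/3+o(1)$. Hence $LM_+\le(10/3+o(1))n$, whereas $LM_-=(4-o(1))n$. This input is misclassified.

**Exceptional step sizes.** Take $L=n_r=1$ and $\eta\in[\frac1{100},1]$, with $d$ large. The two classes train separately. Equation (11) has no error term here, so $h_+$ is a $1$-Lipschitz function of $B_+$. The positive margin after $100$ untruncated steps is therefore an $O(1)$-Lipschitz function of $\eta$.

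By (6), this margin is below $1/2$ at $\eta=1/100$ and above $2$ at $\eta=1$. It thus lies in $(1,1+1/d)$ for a set of step sizes of measure $\Omega(1/d)$. For these step sizes, Lemma 4.1 and Appendix B.2 show that all earlier positive margins are below $1$ and that $u_+^{100}>0$. Hinge GD stops updating this class at step $100$.

The additional input $(1-1/d)o_+$ then has margin at most $(1-1/d)^3(1+1/d)<1$. By Fubini's theorem, there is a fixed $\eta$ for which the risk is positive at every iteration with probability $\Omega(1/d)$. This exceeds $N^{-d}$, so Theorem 1(b) cannot hold for all step sizes.
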